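# A Short Proof of the Logarithmic Regret Bound for Constrained Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained Stochastic Gradient Descent (CSGD) fits a least squares model while forcing it through the running mean of the data. Its main guarantee, stated by Mu, Ding, Zhou and Tao, is the regret bound $\frac{G^2}{2H}(1+\log T)$ without strong convexity. We derive this bound from one identity and one completed square. For independent samples it holds in expectation, with the same constant and without the two working assumptions of the original proof. Under those assumptions, the same identity gives the bound for every data sequence, with a correction for the first step when $H$ is large. Examples show that neither the expectation nor the correction can be omitted.

**Categories and Subject Descriptors:** G.1.6 [Optimization]: Least squares methods

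**General Terms:** Theory

**Keywords:** Regret, stochastic gradient descent, potential function

## 1. INTRODUCTION

In online least squares, a learner holds a vector $\mathbf w_t\in\mathbb R^d$, receives a pair $(\mathbf x_t,y_t)$, and pays $l_t(\mathbf w_t)$, where $l_t(\mathbf w)=\frac12(y_t-\mathbf x_t^T\mathbf w)^2$. The first coordinate of every input is $1$. The regret is

$$R(T)=\sum_{t=1}^T\big(l_t(\mathbf w_t)-l_t(\mathbf w^*)\big).$$

When the pairs are drawn from a distribution $\mathcal D$, the vector $\mathbf w^*$ minimizes $L(\mathbf w)=\mathbb E\,l_t(\mathbf w)$.

On a fixed bounded convex set, projected gradient descent has regret $O(\sqrt T)$ [5], and $O(\log T)$ for strongly convex losses [3]. Garber [2] obtains logarithmic expected regret on a fixed polytope from curvature along a subspace. Bach and Moulines [1] obtain the rate $O(1/T)$ for least squares by averaging iterates.

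CSGD [4] differs in that it projects onto a hyperplane $\tau_t$ that depends on the data and usually misses $\mathbf w^*$. Theorem 4.1 of [4] asserts that, for a constant $H$, learning rate $1/(Ht)$ and gradients bounded by $G$,

$$R(T)\le\frac{G^2}{2H}(1+\log T),\tag{1}$$

and hence $\limsup R(T)/T\le0$. The only argument for (1) that we know is the original one. It uses an estimation error bound, two step difference bounds, and a heuristic lemma about a projection angle $\theta_t$. It also assumes that

- **(A1)** $\mathbf w^*\in\tau_t$ for every $t$;
- **(A2)** $\tan^2\theta_t\ge1/t$ for every $t$.

We replace that chain with a potential centered at a point lying exactly on $\tau_t$. This gives the following results.

- For independent samples, (1) holds in expectation and $R(T)/T\to0$ almost surely. We need neither (A1), (A2) nor strong convexity.
- Under (A1) and (A2), (1) holds for every sequence and every $T$ if $H\le\|\mathbf x_1\|^2$. For larger $H$ it holds beyond an explicit $T$.

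These qualifications are absent from the printed statement, which is false if read as a claim about every sample path (Section 5). The proof of the regret bound consists of Sections 2.2, 3 and 4.1.

Several ingredients are borrowed. Weighting a squared distance by $Ht$ comes from Hazan, Agarwal and Kale [3]. Restricting to the span of the data is standard [1, 2]. The cancellation under (A2) is that of [4]. Our addition is the centering of the potential, which handles the moving hyperplane exactly.

**Notations.** Norms are Euclidean, and a bar with subscript $t$ denotes the average of the first $t$ terms. We write

$$\mathbf e_t=\mathbf w_t-\mathbf w^*,\qquad p_t=\mathbf x_t^T\mathbf e_t,\qquad \epsilon_t=y_t-\mathbf x_t^T\mathbf w^*,\qquad r_t=p_t-\epsilon_t .$$

The gradient of $l_t$ at $\mathbf w_t$ is $\mathbf g_t=r_t\mathbf x_t$, and

$$R(T)=\sum_{t=1}^T\Big(\tfrac12p_t^2-p_t\epsilon_t\Big).\tag{2}$$

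## 2. CONSTRAINED STOCHASTIC GRADIENT DESCENT

### 2.1 CSGD algorithm

Fix $H>0$ and let $\tau_t=\{\mathbf w:\bar{\mathbf x}_t^T\mathbf w=\bar y_t\}$. Starting at $\mathbf w_1=\mathbf 0$, CSGD computes

$$\hat{\mathbf w}_{t+1}=\mathbf w_t-\frac{\mathbf g_t}{Ht},\qquad \mathbf w_{t+1}=\Pi_{\tau_t}(\hat{\mathbf w}_{t+1}),$$

where $\Pi_{\tau_t}$ is the orthogonal projection. Let $s_t=\|\hat{\mathbf w}_{t+1}-\mathbf w_{t+1}\|$. The angle of [4] is defined by $\tan\theta_t=s_t/\|\mathbf e_{t+1}\|$, so (A2) means $t s_t^2\ge\|\mathbf e_{t+1}\|^2$.

### 2.2 Regression line constraint

Let $\mathbf a$ be any vector with $\mathbf a^T\mathbf x_t=1$ for all $t$, such as the first coordinate vector. Since $\bar\epsilon_t=\bar y_t-\bar{\mathbf x}_t^T\mathbf w^*$,

$$\mathbf w^*+\bar\epsilon_t\mathbf a\in\tau_t .\tag{3}$$

That is, the optimal model satisfies the constraint once its intercept is shifted by the mean residual.

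## 3. A ONE-STEP DIFFERENCE IDENTITY

We center the potential at the point in (3). Put

$$F_t(\mathbf e)=H\sum_{i=1}^t\big(\|\mathbf e\|^2-2\epsilon_i\mathbf a^T\mathbf e\big)=Ht\big(\|\mathbf e-\bar\epsilon_t\mathbf a\|^2-\|\bar\epsilon_t\mathbf a\|^2\big),\tag{4}$$

and let $\Phi_t=F_t(\mathbf e_{t+1})$, with $\Phi_0=0$.

**Theorem 3.1.** (Step difference identity) *For every data sequence and every $t\ge1$,*

$$\Phi_t-\Phi_{t-1}=H\big(\|\mathbf e_t\|^2-2\epsilon_t\mathbf a^T\mathbf e_t\big)-2r_t(p_t-\bar\epsilon_t)+\frac{\|\mathbf g_t\|^2}{Ht}-Hts_t^2 .\tag{5}$$

*Proof.* The first term is $F_t(\mathbf e_t)-F_{t-1}(\mathbf e_t)$. By the second form in (4), the gradient step changes $F_t$ by

$$-2\mathbf g_t^T(\mathbf e_t-\bar\epsilon_t\mathbf a)+\frac{\|\mathbf g_t\|^2}{Ht},$$

which gives the next two terms. By (3) and Pythagoras' theorem, the projection then lowers $F_t$ by $Hts_t^2$. □

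## 4. REGRET ANALYSIS

### 4.1 Regret

For a distribution with finite second moments, let $\lambda$ be the smallest *nonzero* eigenvalue of $\Sigma=\mathbb E\,\mathbf x_t\mathbf x_t^T$. It always exists, and $\Sigma$ may be singular.

**Theorem 4.1.** (Regret bound for CSGD)

**(a)** *Let the samples be i.i.d. with finite second moments, let $0<H\le\lambda/2$, and suppose $\mathbb E\|\mathbf g_t\|^2\le G^2$ for $t\le T$. Then*

$$\mathbb E\,R(T)\le\frac{G^2}{2H}(1+\log T).$$

**(b)** *Let the data, $\mathbf w^*$ and $H>0$ be arbitrary. Suppose (A1), (A2) and $\|\mathbf g_t\|\le G$ hold for $t\le T$. With $h=H/\|\mathbf x_1\|^2$,*

$$R(T)\le\frac{G^2}{2H}\Big(1+h(h-1)+\tfrac12\log T\Big).$$

*Thus (1) holds whenever $\log T\ge2h(h-1)$, and in particular for every $T$ if $H\le\|\mathbf x_1\|^2$.*

*Proof of (a).* Let $V$ be the range of $\Sigma$. Almost surely it contains the inputs, and hence the iterates, which are linear combinations of inputs. Projecting $\mathbf w^*$ and $\mathbf a$ onto $V$ preserves their inner products with the inputs, so we take both in $V$. Since $H\|\mathbf v\|^2\le\frac12\mathbf v^T\Sigma\mathbf v$ on $V$, and $\mathbf e_t$ is independent of sample $t$,

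$$H\,\mathbb E\|\mathbf e_t\|^2\le\tfrac12\mathbb E p_t^2,\qquad H\|\mathbf a\|^2\le\tfrac12 .\tag{6}$$

These moments are finite by induction, because (3) gives $\|\mathbf e_{t+1}\|\le\|\mathbf e_t\|+\|\mathbf g_t\|/(Ht)+2\|\bar\epsilon_t\mathbf a\|$.

Optimality of $\mathbf w^*$ means $\mathbb E\,\epsilon_t\mathbf x_t=\mathbf 0$. So $\epsilon_t$, $\epsilon_tp_t$ and $\epsilon_t\mathbf a^T\mathbf e_t$ have mean zero. With $\sigma^2=\mathbb E\epsilon_t^2$, we also have $\mathbb E\,\epsilon_t\bar\epsilon_t=\sigma^2/t=\mathbb E\bar\epsilon_t^2$. Therefore

$$\mathbb E\,r_t(p_t-\bar\epsilon_t)=\mathbb E\big(p_t^2-p_t\bar\epsilon_t+\bar\epsilon_t^2\big)=\tfrac34\mathbb Ep_t^2+\mathbb E\big(\bar\epsilon_t-\tfrac12p_t\big)^2 .$$

The last term is nonnegative, and is at least $\sigma^2$ when $t=1$. Taking expectations in (5), using (6) and summing, we get

$$\mathbb E\Phi_T\le-\sum_{t=1}^T\mathbb Ep_t^2-2\sigma^2+\frac{G^2}{H}(1+\log T).$$

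By (4) and (6), $\mathbb E\Phi_T\ge-H\|\mathbf a\|^2\sigma^2\ge-\sigma^2/2$. By (2), $\sum_{t\le T}\mathbb Ep_t^2=2\,\mathbb ER(T)$. The bound follows. □

*Proof of (b).* By (A1), every $\bar\epsilon_t$ vanishes, and so does every $\epsilon_t$. With (A2), identity (5) gives

$$2p_t^2\le Ht\|\mathbf e_t\|^2-H(t+1)\|\mathbf e_{t+1}\|^2+\frac{G^2}{Ht}.$$

Summing over $2\le t\le T$ yields

$$R(T)\le\tfrac12p_1^2+\tfrac H2\|\mathbf e_2\|^2+\frac{G^2}{4H}\log T .$$

Here $p_1^2=\|\mathbf g_1\|^2/\|\mathbf x_1\|^2\le hG^2/H$. Also $\hat{\mathbf w}_2=y_1\mathbf x_1/H$ and $\mathbf w_2=h\hat{\mathbf w}_2$, so (A2) gives $\|\mathbf e_2\|\le s_1\le|1-h|G/H$. Finally, $h+(1-h)^2=1+h(h-1)$. □

### 4.2 Convergence along a single run

The next two results are not needed for Theorem 4.1. They describe individual runs without (A1) or (A2).

**Corollary 4.2.** (Convergence rate) *If the hypotheses of Theorem 4.1(a) hold for every $T$, then*

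$$\min_{t\le T}\mathbb EL(\mathbf w_t)\le\frac1T\sum_{t=1}^T\mathbb EL(\mathbf w_t)\le L(\mathbf w^*)+\frac{G^2(1+\log T)}{2HT},$$

*and $R(T)/T\to0$ almost surely.*

*Proof.* The inequalities follow from Theorem 4.1(a), since $\mathbb El_t(\mathbf w_t)=\mathbb EL(\mathbf w_t)$. The same theorem shows that $\sum_k2^{-k}\sum_{t\le2^k}p_t^2$ has finite mean. Its terms therefore tend to zero almost surely, and so does $T^{-1}\sum_{t\le T}p_t^2$. Cauchy–Schwarz and the strong law for $\epsilon_t^2$ then give $T^{-1}\sum_{t\le T}p_t\epsilon_t\to0$. Now apply (2). □

**Proposition 4.3.** (High probability bound) *Let the samples be i.i.d. and bounded, let $H<\lambda/2$, and suppose $\|\mathbf g_t\|\le G$ almost surely for all $t$. There is $C=C(\mathcal D,H,G)$ such that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(T)\le\frac{G^2}{2H}(1+\log T)+C\log\frac1\delta\qquad\text{for all }T.$$

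*Proof.* Take $\mathbf w^*,\mathbf a\in V$ as before. Put $m_t=\frac1t\sum_{i<t}\epsilon_i$ and $Q_t=t\bar\epsilon_t^2$, with $Q_0=0$. Then

$$Q_t-Q_{t-1}\le-m_t^2+2m_t\epsilon_t+\epsilon_t^2/t,\qquad \Phi_T+2Q_T\ge0 .$$

Add twice the first inequality to (5), sum, and use (2). This gives $2R(T)\le\frac{G^2}H(1+\log T)+\sum_{t\le T}X_t$, where

$$X_t=H\|\mathbf e_t\|^2-(p_t^2-2p_tm_t+2m_t^2)+2\epsilon_t\big(m_t+p_t/t-H\mathbf a^T\mathbf e_t\big).$$

Let $\mathbb E_t$ denote expectation given the samples before $t$. The form $(1-H/\lambda)p^2-2pm+2m^2$ is positive definite, so $\mathbb E_tX_t\le-c(\|\mathbf e_t\|^2+m_t^2)$ for a constant $c>0$.

Moreover, $\lambda\|\mathbf e_t\|\le\|\Sigma\mathbf e_t\|=\|\mathbb E_t\mathbf g_t\|\le G$. Hence $X_t$ is uniformly bounded, and $X_t^2\le c'(\|\mathbf e_t\|^2+m_t^2)$ for a constant $c'$. Since $e^u\le1+u+u^2$ for $|u|\le1$, a small constant $\kappa>0$ satisfies $\mathbb E_te^{\kappa X_t}\le1$ for all $t$.

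Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$. Apply it to $\exp(\kappa\sum_{t\le T}X_t)$ and take $C=1/(2\kappa)$. □

## 5. EXAMPLES

This section explains the qualifications in Theorem 4.1. Because $\mathbf w_t\in\tau_{t-1}$ for $t\ge2$, we have $\bar{\mathbf x}_t^T\mathbf w_t-\bar y_t=r_t/t$. This also holds for $t=1$. As $\|\bar{\mathbf x}_t\|\ge1$, the distance from $\mathbf w_t$ to $\tau_t$ is at most $|r_t|/t$. Adding the length of the gradient step gives

$$\max\big(s_t,\|\mathbf w_{t+1}-\mathbf w_t\|\big)\le\Big(1+\frac{\|\mathbf x_t\|}H\Big)\frac{|r_t|}t .\tag{7}$$

### 5.1 Independent samples

Fix $H>0$ and $0<b\le1$, and put $K=1+\sqrt2/H$. Let $\mathcal D$ be uniform on the two pairs $((1,0),0)$ and $((1,b),b)$. Then $\mathbf w^*=(0,1)$ and every $\epsilon_t$ is zero. The projection never increases the distance to $\mathbf w^*$, and neither does the gradient step once $t\ge1/H$. So one finite $G$ bounds all gradients on all sample paths.

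*No constant $H$ makes (1) hold on every path.* With positive probability, the first pair appears $n$ times and then the second appears $n$ times. In that case $\mathbf w_{n+1}=\mathbf 0$ and $|r_{n+1}|=b$. For large $n$, (7) gives

$$|r_t|\ge b\big(1-\sqrt2K/n\big)^n\qquad(n<t\le2n).$$

Thus $R(2n)=\Omega(n)$, which contradicts (1).

*Even in expectation, $H$ must depend on $\mathcal D$.* Take $b=1/(4K)$. For $t\ge2$,

$$|r_t|=|(\mathbf x_t-\bar{\mathbf x}_{t-1})^T\mathbf e_t|\le b\|\mathbf e_t\|,$$

and also $|r_1|\le b\|\mathbf e_1\|$. By (7), $\|\mathbf e_{t+1}\|\ge(1-\frac1{4t})\|\mathbf e_t\|$, so $\|\mathbf e_t\|^2=\Omega(t^{-1/2})$ uniformly over paths. Since $\Sigma$ is nonsingular, $\mathbb ER(T)=\Omega(\sqrt T)$.

### 5.2 The original assumptions

*The first step needs a correction.* Take $T=1$, $H=2$, $\mathbf x_1=(1,0)$, $y_1=1$ and $\mathbf w^*=(1,\frac12)$. Then $\mathbf w^*\in\tau_1$ and $s_1=\|\mathbf e_2\|=\frac12$, so (A1) and (A2) hold. With $G=1$, the right side of (1) is $\frac14$, while $R(1)=\frac12$. The argument in [4] loses the initial term between its Eqs. (20) and (22), where a dummy term equal to zero is later used to cancel it.

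*The two assumptions are very restrictive.* Suppose (A1) holds and $\|\mathbf x_t\|\le B$ for all $t$. Put $M=B(1+B/H)$. If $t>M$ and $\mathbf e_t\ne\mathbf 0$, then (7) gives

$$\tan\theta_t\le\frac{M}{t-M}.$$

So (A2) fails for all large $t$ unless the iterate reaches $\mathbf w^*$ exactly. This is why we regard Theorem 4.1(a) as the substantive form of the regret bound.

## 6. CONCLUSION

Shifting the optimal intercept by the mean residual produces a point on the CSGD hyperplane at every step. A potential centered there can only decrease under projection, and completing a square then gives the expected regret bound with the constant claimed in [4]. No analysis of the projection angle is required. The logarithmic rate comes from the curvature of the loss on the span of the data, so the bound does not by itself show that CSGD is faster than ordinary stochastic gradient descent.
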